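# A shattering characterization of distribution-free inference for functionals of a discrete conditional law, with application to the probability of causation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of the projected probability of causation (PC) are justified by assuming that nuisance functions can be learned at a given rate. We determine what can be learned without that assumption. In our setting the exposure and outcome take finitely many values, their conditional law given covariates belongs to an arbitrary, suitably measurable class, and the covariate distribution is unrestricted. For every loss that is continuous in the distribution of the conditional law, we express the exact limit of the minimax risk through finite configurations that the class shatters. We construct a confidence set that is valid in finite samples and converges, at every distribution in the model, to the set of values that no valid procedure can exclude. For Lipschitz averages, one dimension determines the sample complexity up to polynomial factors. The class need not be smooth, convex, or a product of nuisance classes. When the propensity score is bounded away from zero and one and the risk under exposure is bounded below, all continuous least squares projections of PC can be estimated if and only if its average can. In a balanced randomized trial with a convex model, this happens exactly when every shattered segment keeps either the risk under exposure or PC constant. Our procedures are not computationally efficient.

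## 1 Introduction

Consider a person who was exposed to a hazard and became ill. The probability of causation (PC) is the chance that this person would have stayed well without the exposure,

$$PC(x)=P(Y^0=0\mid Y=1,A=1,X=x).$$

Here $A$ is the exposure, $Y$ the outcome, $Y^0$ the outcome under no exposure, and $X$ the covariates. PC has been proposed as a basis for compensation (Lagakos and Mosteller, 1986) and as a measure of evidence about individual cases (Dawid et al., 2016). Cuellar and Kennedy (2018) summarize it by a projection onto a working model. They estimate the projection efficiently, provided that the outcome regressions and the propensity score are learned at a rate of about $n^{-1/4}$.

An expert can seldom defend such a rate. What an expert can state is a model, for instance that risk increases with contamination, or that PC is close to a logistic curve. Given an arbitrary model for $(A,Y)$ conditional on $X$, what can be learned about PC, and how accurately?

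There is one familiar obstruction. Suppose that at many covariate values the model lets the conditional law be chosen independently from some small set. Spread the covariate distribution over these values so thinly that none is observed twice. The data then reveal only the mean of the chosen laws, whereas a nonlinear quantity such as PC depends on more than the mean.

The main contribution of this article is to prove that this is the only obstruction, and that it accounts for the whole limiting risk. The results hold for a response with finitely many values, an unrestricted covariate distribution, and any model satisfying a standard measurability condition.

1. For every continuous loss we find the exact limit of the minimax risk (Theorem 3.1).
2. We give a confidence set that is valid in finite samples and has the smallest possible limit at each distribution in the model (Theorem 3.2).
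3. For averages, the criterion reduces to pairs of distributions with a bounded number of atoms (Theorem 3.3). For Lipschitz averages, a corresponding dimension determines the sample complexity up to polynomial factors (Theorem 3.4).

Section 2 gives the background. Section 3 describes the estimator and states these theorems. Section 4 applies them to PC, and Section 5 discusses their limitations. The theorems are proved in the Appendix.

## 2 Background

Cuellar and Kennedy reanalyzed a trial of spring protection in Kenya (Kremer et al., 2011). For a typical child with diarrhea, they estimated a projected PC of 0.12, with 95% interval (0.11, 0.13). Parametric and nonparametric plugin estimators gave 0.69 and 0.24, so the conclusion depends heavily on how the nuisance functions are treated.

Randomization does not remove this dependence. Their remainder contains the squared error of the regression in the exposed group, even when the propensity score is known. A remainder bound for one estimator, however, does not show which assumptions are necessary, or what an interval should look like when they fail. Those are the questions we study.

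## 3 Deriving the limits of estimation and inference

### 3.1 Identification and model

Write $\pi(x)=P(A=1\mid X=x)$ and $\mu_a(x)=E(Y\mid X=x,A=a)$. Under positivity, consistency, no unobserved confounding and monotonicity ($Y^1\ge Y^0$), PC equals

$$\gamma(x)=1-\mu_0(x)/\mu_1(x).$$

Without monotonicity, $\gamma$ is a lower bound (Tian and Pearl, 2000).

Let $Z$ be the indicator vector of the cell of $(A,Y)$, and let $p(x)=E(Z\mid X=x)$. Then $\pi,\mu_0,\mu_1,\gamma$ are functions of the vector $p(x)$, and we use the same symbols for those functions. We observe $n$ independent copies of $(X,Z)$ and assume the following throughout.

1. **Discrete response.** $Z$ takes values in the standard basis of $\mathbb R^k$, and $X$ in a standard Borel space $\mathcal X$. The norm $|\cdot|$ on $\mathbb R^k$ is the $\ell_1$ norm.
2. **Model.** $\mathcal F$ is a known nonempty class of Borel maps from $\mathcal X$ into a compact subset $K$ of the probability simplex. The model $\mathcal P$ contains every distribution with $p\in\mathcal F$ and any covariate distribution $P_X$.
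3. **Measurability.** For each $N$ and Borel $E\subset K^N$, the set of $x\in\mathcal X^N$ for which some $p\in\mathcal F$ has $(p(x_1),\dots,p(x_N))\in E$ is universally measurable.

The third assumption holds for countable classes and for classes with a Borel parametrization.

Fix a Borel map $v$ from $\mathcal X$ into a compact metric space $\mathcal V$ of diameter at most one. It records the features used by a working model, and it may be constant. The *profile* $\nu_P$ is the distribution of $(v(X),p(X))$. Let $\mathcal N$ be the compact space of distributions on $\mathcal V\times K$, with the Wasserstein-1 distance $W$ for the sum metric.

A decision problem is a compact metric space $\mathcal B$ with a continuous loss $L:\mathcal B\times\mathcal N\to\mathbb R$. Its minimax risk, over possibly randomized rules, is

$$R_n=\inf_{\hat\beta}\sup_{P\in\mathcal P}E_P\,L(\hat\beta,\nu_P).$$

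For a continuous real parameter $\theta(\nu)$ we take $L=|\beta-\theta(\nu)|$. For the projection of PC onto a continuous working model $g(v;\beta)$, with a continuous weight $w(v)\ge0$, we take

$$L(\beta,\nu)=\int w\{\gamma-g(\cdot;\beta)\}^2d\nu-\min_{\beta'\in\mathcal B}\int w\{\gamma-g(\cdot;\beta')\}^2d\nu .\tag{1}$$

This loss does not require the projection to be unique. We call a target *estimable* if $R_n\to0$.

### 3.2 Motivation for a shattering approach

Sharp results on functionals are mostly tied to particular models. Robins et al. (2017) treat Hölder classes. Balakrishnan et al. (2023) treat neighborhoods of given nuisance estimates, and Gu et al. (2026) weaken the usual product-rate conditions when approximating classes are available. Polyanskiy and Wu (2019) treat sums over coordinates that vary independently. Cai et al. (2025) characterize identification of treatment effects for general classes, with finite-sample guarantees for learnable classes.

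For learning an entire regression function there is a theory covering all classes: the fat-shattering dimension must be finite at every scale (Alon et al., 1997; Aiyer et al., 2026). A functional can be much easier than the function. The closest work to ours is Hu and Peale (2023), who characterize multiaccuracy and related tasks through sets shattered by two classes at once. Their tasks concern prediction, with the two classes varying separately. To our knowledge, no characterization has been given for nonlinear functionals over arbitrary classes.

Several ingredients are borrowed. The obstruction of Section 1 is in the tradition of Donoho (1988), Robins and Ritov (1997) and Barber (2020). Lemma 3.1 uses the entropy argument known as pinning (Montanari, 2008; Raghavendra and Tan, 2012). Lemma 6.3 adapts the counting of shattered sets in Alon et al. (2021). Our tests are of the minimum distance type of Yatracos (1985), and the set $I(P)$ below is inspired by Talagrand's (1987) use of randomly shattered samples.

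### 3.3 Shattering

A *list* $\lambda=(\lambda_1,\dots,\lambda_N)$ consists of finitely supported distributions on $K$, with means $\bar\lambda_i$. It is *$\epsilon$-shattered* at $x\in\mathcal X^N$ if, for every choice of $u_i\in\operatorname{supp}\lambda_i$, some $p\in\mathcal F$ satisfies $|p(x_i)-u_i|<\epsilon$ for all $i$. The points $x_i$ need not be distinct. Put

$$\nu_{x,\lambda}=\frac1N\sum_{i}\delta_{v(x_i)}\otimes\lambda_i .$$

Let $b=(b_1,\dots,b_N)$ be probability vectors. The pair $(x,b)$ *$\epsilon$-hides* a profile $\nu$ if some list $\lambda$ is $\epsilon$-shattered at $x$ and satisfies

$$\frac1N\sum_i|\bar\lambda_i-b_i|<\epsilon,\qquad W(\nu_{x,\lambda},\nu)<\epsilon .$$

In words, the model can choose its values independently so that they look like $b$ on average but have profile $\nu$.

**Definition 3.1.** Profiles $\nu^1,\dots,\nu^r$ are *confusable* if, for every $\epsilon>0$, a single pair $(x,b)$ of length $N\ge1/\epsilon$ $\epsilon$-hides all of them.

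**Definition 3.2.** For $P\in\mathcal P$, write $p(x)=(p(x_1),\dots,p(x_N))$. The set $I(P)$ consists of the profiles $\nu$ such that, for every $\epsilon>0$,

$$\limsup_{N\to\infty}P_X^N\{x:(x,p(x))\ \epsilon\text{-hides }\nu\}>0 .$$

Because the inequalities are strict, lists can be drawn from a countable family, so these events are measurable. A pair that $\epsilon$-hides $\nu$ also $(\epsilon+W(\nu,\nu'))$-hides $\nu'$. Hence $I(P)$ and the set of confusable $r$-tuples are closed. Lists of point masses show that $\nu_P\in I(P)$.

### 3.4 Proposed estimator

An arbitrary class need not contain any large product set. The next lemma covers it by a few product sets, each of which is contained in the class when viewed on a typical small set of coordinates. A *box* is a product $H_1\times\dots\times H_n$ of nonempty subsets of an alphabet $\Sigma$.

**Lemma 3.1.** *Let $\Sigma$ be finite, $N\ge1$ and $0<\epsilon<1$. There is $C=C(|\Sigma|,N,\epsilon)\ge 1$ such that every nonempty $\mathcal A\subset\Sigma^n$ admits a family of at most $Cn$ boxes with the following properties.*

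*(a) Each $a\in\mathcal A$ has a box with $a_i\in H_i$ for all but $\epsilon n$ indices.*

*(b) For each box, if $j_1,\dots,j_N$ are independent uniform indices, then with probability at least $1-\epsilon$ every word in $H_{j_1}\times\dots\times H_{j_N}$ equals $(a_{j_1},\dots,a_{j_N})$ for some $a\in\mathcal A$.*

Fix an integer $\ell\ge4$. Choose a finite $\Sigma\subset K$ and a Borel rounding map $K\to\Sigma$ that moves points by less than $1/\ell$. Choose increasing finite partitions $\mathcal Q_\ell$ of $\mathcal X$ that generate its Borel sets, such that $v$ varies by at most $1/\ell$ on each cell. The procedure has four steps.

1. Let $\mathcal A\subset\Sigma^n$ be the set of rounded vectors $(p(X_1),\dots,p(X_n))$, $p\in\mathcal F$. We call these *traces*.
2. Apply Lemma 3.1 with $N=\ell$ and $\epsilon=\ell^{-2}$, obtaining at most $C_\ell n$ boxes.
3. Each $\ell$-tuple of boxes, repetitions allowed, defines a partition $\mathcal G$ of the observations into strata. Two indices share a stratum if their covariates share a cell of $\mathcal Q_\ell$ and each of the $\ell$ boxes has the same side at both. There are at most $s_\ell=|\mathcal Q_\ell|2^{\ell|\Sigma|}$ strata.
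4. *Accept* a trace $a$ if, for every such partition,
$$\frac1n\sum_{G\in\mathcal G}\Big|\sum_{i\in G}(Z_i-a_i)\Big|\le\frac2\ell .$$

We use the largest $\ell=\ell_n$ satisfying

$$\sqrt{ks_\ell/n}\le\frac1{2\ell},\qquad (C_\ell n)^\ell e^{-n/(8\ell^2)}\le\frac1n .\tag{2}$$

Then $\ell_n\to\infty$ and $\ell_n^2/n\to0$.

Let $c_\eta$ be the least number of Borel sets of diameter at most $\eta$ that partition $\mathcal V\times K$, and put

$$e_N=\inf_{\eta>0}\{\eta+2\sqrt{c_\eta/N}\}+3\sqrt{\log N/N},$$

which tends to zero. For a trace $a$, write $\nu_a=n^{-1}\sum_i\delta_{(v(X_i),a_i)}$. The confidence set is

$$\hat C_n=\{\nu:W(\nu,\nu_a)\le 1/\ell_n+e_n\text{ for some accepted }a\}.$$

The estimator $\hat\beta$ is drawn from a distribution on $\mathcal B$ that minimizes the largest expected loss over the accepted $\nu_a$. If no $\ell\ge4$ satisfies (2), set $\hat C_n=\mathcal N$. In that case, or if nothing is accepted, $\hat\beta$ is arbitrary.

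### 3.5 Asymptotic properties

**Theorem 3.1.** *For any continuous loss, let*

$$R^*=\sup\ \min_{\beta\in\mathcal B}\sum_{j=1}^r q_jL(\beta,\nu^j),$$

*where the supremum is over all $r$, all confusable $\nu^1,\dots,\nu^r$ and all probability weights $q$. Then $R_n\ge R^*$ for every $n$, and the maximum risk of $\hat\beta$ tends to $R^*$. In particular, for a continuous real parameter,*

$$\lim_{n\to\infty}R_n=\tfrac12\sup\{\theta(\nu)-\theta(\nu'):\nu,\nu'\text{ confusable}\}.$$

Theorem 3.1 concerns the worst distribution in the model. The next theorem concerns each distribution separately.

**Theorem 3.2.** *For every $P\in\mathcal P$:*

*(a) $P^n(\nu_P\in\hat C_n)\ge1-2/n$ for all $n$.*

*(b) $\hat C_n$ converges to $I(P)$ in Hausdorff distance, in probability.*

*(c) Let $\theta$ be a continuous map from $\mathcal N$ to a metric space. Let $C$ be any closed confidence set for $\theta$, based on $n$ observations, with coverage at least $1-\alpha$ throughout $\mathcal P$. Then $P^n\{\theta(\nu)\in C\}\ge1-\alpha$ for every $\nu\in I(P)$.*

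Thus $\theta(\hat C_n)$ is valid for all continuous parameters simultaneously. Its limit is $\theta(I(P))$, and no valid closed confidence set can reliably exclude any point of that limit, at any sample size.

### 3.6 Averages

For averages the criterion involves only a few points of $K$. A *pattern* is a triple $(v_0,\lambda,\lambda')$, where $v_0\in\mathcal V$ and $\lambda,\lambda'$ are distributions on $K$ with the same mean and at most $k+1$ atoms each.

A pattern is *shattered* if, for every $N$ and $\epsilon>0$, there is $x\in\mathcal X^N$ such that every $v(x_i)$ is within $\epsilon$ of $v_0$ and both lists $(\lambda,\dots,\lambda)$ and $(\lambda',\dots,\lambda')$ are $\epsilon$-shattered at $x$. We omit $v_0$ when $v$ is constant, and write $\lambda f$ for $\int f\,d\lambda$.

**Theorem 3.3.** *Let $F$ be continuous on $\mathcal V\times K$, and let $\theta(\nu_P)=E\,F(v(X),p(X))$. Then*

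$$\lim_{n\to\infty}R_n=\tfrac12\sup\{\lambda F(v_0,\cdot)-\lambda'F(v_0,\cdot):(v_0,\lambda,\lambda')\text{ shattered}\}.$$

The fat-shattering dimension cannot replace this criterion. Take an infinite $\mathcal X$, a binary response with success probability $f(x)$, and the target $Ef(X)^2$. If $f$ is any function with values in $\{1/4,3/4\}$, the target equals $Ef(X)-3/16$ and is estimable, although the class has infinite dimension. Adding the single function $f\equiv1/2$ creates a shattered pattern, and the limiting risk becomes $1/32$.

For a quantitative version, let $F:\mathcal X\times K\to[-1,1]$ be Borel and 1-Lipschitz in its second argument. Define $D(t)$ as the supremum of the $N$ for which there are $x\in\mathcal X^N$ and two lists, both $(1/N)$-shattered at $x$, such that

$$|\bar\lambda_i-\bar\lambda_i'|\le1/N,\qquad\lambda_iF(x_i,\cdot)-\lambda_i'F(x_i,\cdot)\ge t\qquad(i=1,\dots,N).$$

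Set $D(t)=0$ if there is no such $N$. Let $n(s)\ge1$ be the least sample size at which some estimator is within $s$ of $EF(X,p(X))$ with probability at least $2/3$ throughout $\mathcal P$.

**Theorem 3.4.** *Let $0<\delta<t/2\le1$ and $M=D(t)+1$. For a constant $C_k$ depending only on $k$,*

$$D(t)\le\max\{20\,n(t/2-\delta)^2,\ 400\,\delta^{-2}\},\qquad n(t/2+\delta)\le C_k\,M^3\delta^{-2}\log^2(2M/\delta).$$

*In particular, $n(s)$ is bounded by a polynomial in $1/s$ if and only if $D(t)$ is bounded by a polynomial in $1/t$.*

## 4 Application

Fix $0<\kappa\le1/2$. In this section every law in $K$ has $\kappa\le\pi\le1-\kappa$ and $\mu_1\ge\kappa$, so $\gamma$ is Lipschitz. A *trial* is a model with $\pi\equiv1/2$. In a trial, $p$ is an affine function of $(\mu_0,\mu_1)$.

### 4.1 Result 1: When projections can be estimated

**Corollary 4.1.** *The following are equivalent.*

*(a) The average $E\gamma(X)$ is estimable.*

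*(b) Every shattered pattern has $\lambda\gamma=\lambda'\gamma$.*

*(c) Every projection is estimable under loss (1), for all choices of $v$, $w$, $g$ and $\mathcal B$.*

*Proof.* Theorem 3.3 shows that (a) and (b) are equivalent. Under (b), it also shows that the average of $w\{g(\cdot;\beta)^2-2\gamma g(\cdot;\beta)\}$ is estimable for each $\beta$. By Theorem 3.1, confusable profiles give the same value to each of these averages. They therefore have the same minimizers, so $R^*=0$ and (c) holds. Finally, (c) with $w=1$ and $g=\beta$ gives (a). ∎

### 4.2 Result 2: Convex models

Call a segment $[u,u']\subset K$ *shattered* if, for every $N$ and $\epsilon$, there are $N$ covariate values at which $\mathcal F$ realizes every word in $\{u,u'\}^N$ within $\epsilon$.

**Corollary 4.2.** *If $K$ and $\mathcal F$ are convex and $F$ is continuous on $K$, then $EF(p(X))$ is estimable if and only if $F$ is affine on every shattered segment.*

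*Proof.* If $\mathcal F$ realizes every word in $U^N$ within $\epsilon$, it does the same for $(\operatorname{conv}U)^N$. To see this, average the realizing functions with product weights.

If $F$ is not affine on a shattered segment, some $\lambda$ on its endpoints has $\lambda F\ne F(\bar\lambda)$, and $(\lambda,\delta_{\bar\lambda})$ is a shattered pattern. Conversely, for a shattered pattern, every segment in the convex hull of either support is shattered. If $F$ is affine on all of these, then $\lambda F=F(\bar\lambda)=\lambda'F$. Apply Theorem 3.3. ∎

For a trial with any convex model for $(\mu_0,\mu_1)$, this gives the following criteria.

| Target | Estimable if and only if every shattered segment |
|---|---|
| All projections of $\gamma$ | keeps $\mu_1$ or $\gamma$ constant |
| Distribution of $\gamma(X)$, in Wasserstein distance | keeps $\gamma$ constant |
| $E(\mu_1-\mu_0)_+/E\mu_1$ | has no two points strictly on opposite sides of $\mu_1=\mu_0$ |

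The third target is the sharp lower bound on PC among exposed cases when monotonicity is dropped.

The first row holds because a ratio of affine functions is affine on a segment only if the denominator or the ratio is constant. For the second, suppose $\gamma$ is constant on shattered segments. Then every continuous function of $\gamma$ has an estimable average, so confusable profiles give $\gamma$ the same distribution and Theorem 3.1 applies. Otherwise, one of $\gamma$ and $\gamma^2$ is not affine on some shattered segment. For the third row, $E\mu_1$ is always estimable, so it suffices to apply the corollary to the numerator.

### 4.3 Result 3: Competing causes

Let $X\in[0,1]^2$, where the first coordinate measures susceptibility to the exposure and the second measures competing causes of disease. Suppose that $\mu_1$ is nondecreasing in both coordinates, that $\gamma$ is nondecreasing in the first and nonincreasing in the second, and that $\pi$ is logistic.

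Neither $\mu_1$ nor $\gamma$ can be learned uniformly, since $\mu_1$ is arbitrary on a decreasing line and $\gamma$ is arbitrary on an increasing line. Nevertheless, *every projection of PC is estimable*.

Indeed, take a shattered pattern. The propensity is constant on each of its two supports, since half-planes cannot shatter four points. Any two covariate values are comparable in one of the two orders, and a monotone class cannot interchange two distinct levels at comparable points. Hence either $\mu_1$ is constant on each support, or $\gamma$ is. In both cases $\lambda\gamma=\gamma(\bar\lambda)=\lambda'\gamma$, and Corollary 4.1 applies.

### 4.4 Result 4: The cost of misspecification

Consider a trial with $\mathcal X=\mathbb R^d$. Let $\mu_1$ be any Borel function into $[\kappa,1]$. Let $\gamma$ be any Borel function into $[0,1]$ that is uniformly within $\delta\le1/4$ of some logistic curve. Then for the average PC,

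$$\lim_{n\to\infty}R_n=2\delta\rho,\qquad\rho=\frac{1-\sqrt\kappa}{1+\sqrt\kappa}.$$

For the upper bound, $\gamma$ varies by at most $2\delta$ on each support of a shattered pattern. Otherwise half-spaces would shatter arbitrarily large sets. With $m=\lambda\mu_1$,

$$|\lambda\gamma-\gamma(\bar\lambda)|=\frac{|\operatorname{Cov}_\lambda(\mu_1,\gamma)|}{m}\le\frac{2\delta\,\lambda(\mu_1-m)_+}{m}\le\frac{2\delta(1-m)(m-\kappa)}{(1-\kappa)m}\le2\delta\rho .$$

The same bound holds for $\lambda'$, so the gap is at most $4\delta\rho$.

For the lower bound, let $(\mu_1,S)$ equal $(1,1)$ with probability $\sqrt\kappa/(1+\sqrt\kappa)$, and $(\kappa,-1)$ otherwise. Then $ES=-\rho$ and $E(\mu_1S)/E\mu_1=\rho$. The two choices $\gamma=1/2\pm\delta(\rho-S)$ give the same mean of $p$, and each is within $\delta$ of a constant. They form a shattered pattern with gap $4\delta\rho$.

If the logistic restriction is dropped altogether, Theorem 3.2 identifies the best interval. Let $\underline\gamma$ and $\overline\gamma$ be the convex and concave envelopes of $\gamma$ on the polygon $\{0\le\mu_0\le\mu_1,\ \kappa\le\mu_1\le1\}$. They are continuous. For nonatomic $P_X$, the values of the average PC on $I(P)$ form the interval

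$$[\,E\underline\gamma(p(X)),\ E\overline\gamma(p(X))\,].$$

Every value lies in this interval, because $\underline\gamma(\bar\lambda_i)\le\lambda_i\gamma\le\overline\gamma(\bar\lambda_i)$ and the law of large numbers applies. Conversely, the $x_i$ are almost surely distinct, so every list is shattered. Choosing $\lambda_i$ with mean $p(x_i)$ to attain a fixed convex combination of the two envelopes gives each point of the interval.

## 5 Discussion

We have shown that the limiting risk and the best limiting confidence set are determined by what the model shatters. For PC, the theorems turn the question of which assumptions suffice into a question about small configurations of two-by-two tables. The same theorems apply to other continuous functionals of a discrete conditional law, including nonsmooth ones.

Several limitations remain. The lower bounds use finitely supported covariate distributions, so restricting the design can make more targets estimable. Theorem 3.4 fixes the sample complexity only up to polynomial factors, and does not decide when a root-$n$ rate is possible. Continuous outcomes are not covered, nor are discontinuous targets such as PC at a single covariate value. Finally, the procedures enumerate traces of the model, and making them practical for particular classes is an open problem.

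## 6 Appendix

### 6.1 Preliminaries

If $\bar\xi$ is the average of $N$ independent random elements of $\mathcal N$, then

$$\Pr\{W(\bar\xi,E\bar\xi)>e_N\}\le N^{-2}.\tag{3}$$

Indeed, $\mathcal V\times K$ has diameter at most 3. For a partition into $c_\eta$ cells $B$ of diameter at most $\eta$, the distance is therefore at most $\eta+\frac32\sum_B|\bar\xi(B)-E\bar\xi(B)|$. The sum has expectation at most $\sqrt{c_\eta/N}$, because $\operatorname{Var}\bar\xi(B)\le E\bar\xi(B)/N$. McDiarmid's inequality, with differences $3/N$, gives (3).

Let $Q_{x,b}$ be the law obtained by drawing $i$ uniformly, setting $X=x_i$, and drawing $Z$ with mean $b_i$.

**Lemma 6.1.** *Let $\lambda$ be $\epsilon$-shattered at $x\in\mathcal X^N$, with $N^{-1}\sum_i|\bar\lambda_i-b_i|<\epsilon$. Draw $u_i\sim\lambda_i$ independently, choose $p'\in\mathcal F$ realizing $u$ within $\epsilon$, and put $P'=Q_{x,p'(x)}\in\mathcal P$. Then:*

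*(a) The mixture $E(P')^n$ is within $n\epsilon+n^2/N$ of $Q_{x,b}^n$ in total variation.*

*(b) With probability at least $1-N^{-2}$, we have $W(\nu_{P'},\nu_{x,\lambda})\le\epsilon+e_N$.*

*Proof.* Replacing $p'(x_i)$ by $u_i$ costs at most $n\epsilon/2$ in total variation. Except with probability at most $n^2/N$, the $n$ sampled indices are distinct. Given distinct indices, the responses are independent with means $\bar\lambda_i$. Replacing $\bar\lambda_i$ by $b_i$ costs at most $n\epsilon/2$. This proves (a), and (b) follows from (3). ∎

### 6.2 Proof of Lemma 3.1

We show that for every nonempty $\mathcal S\subset\mathcal A$, one box satisfies (b) and covers, in the sense of (a), a fraction $c=c(|\Sigma|,N,\epsilon)>0$ of $\mathcal S$. Removing the covered elements and repeating exhausts $\mathcal A$ within $1+n\log|\Sigma|/c$ steps.

Let $a$ be uniform on $\mathcal S$, and let $i_1,i_2,\dots$ be independent uniform indices, independent of $a$. The conditional entropies

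$$h_m=\operatorname{Ent}(a_{i_{m+1}}\mid i_1,\dots,i_{m+1},\,a_{i_1},\dots,a_{i_m})$$

are nonincreasing, by exchangeability, and lie in $[0,\log|\Sigma|]$. For any integer $T\ge1$, some $m\le NT$ therefore has $h_m-h_{m+N}\le\log|\Sigma|/T$.

Put $\zeta=(i_1,\dots,i_m,a_{i_1},\dots,a_{i_m})$, and let $j_1,\dots,j_N$ be fresh uniform indices. Given $\zeta$ and $j$, consider the Kullback–Leibler divergence of the law of $(a_{j_1},\dots,a_{j_N})$ from the product of its marginals. By the chain rule, its expectation is

$$Nh_m-\sum_{l=0}^{N-1}h_{m+l}\le\frac{N\log|\Sigma|}{T}.$$

Let $\eta=\epsilon/(4|\Sigma|)$, and define the nonempty sets

$$H_i^\zeta=\{u\in\Sigma:\Pr(a_i=u\mid\zeta)\ge\eta\}.$$

Suppose some word in $\prod_lH^\zeta_{j_l}$ is not realized by $\mathcal A$. It has joint probability zero and product probability at least $\eta^N$, so the divergence is at least $-\log(1-\eta^N)\ge\eta^N$. For $T$ large in terms of $(|\Sigma|,N,\epsilon)$, the failure probability in (b), averaged over $\zeta$, is thus at most $\epsilon/4$. The expected fraction of indices with $a_i\notin H_i^\zeta$ is at most $|\Sigma|\eta=\epsilon/4$.

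By Markov's inequality, with probability at least $1/2$ the box $H^\zeta$ both satisfies (b) and covers $a$. Fix $i_1,\dots,i_m$ for which this remains true. Then $\zeta$ takes at most $|\Sigma|^{NT}$ values, so one of the boxes works with $c=|\Sigma|^{-NT}/2$. ∎

### 6.3 Properties of the accepted traces

Condition on the covariates. For a partition $\mathcal G$ from Step 3, put

$$T_{\mathcal G}=\frac1n\sum_{G\in\mathcal G}\Big|\sum_{i\in G}\{Z_i-p(X_i)\}\Big|.$$

Cauchy–Schwarz gives $ET_{\mathcal G}\le\sqrt{ks_\ell/n}$, and changing one response changes $T_{\mathcal G}$ by at most $2/n$. By McDiarmid's inequality, a union bound and (2),

$$\Pr\big(\max_{\mathcal G}T_{\mathcal G}\le1/\ell\big)\ge1-1/n.\tag{4}$$

On this event the rounded true trace $a^*$ is accepted. Together with (3), this shows that with probability at least $1-2/n$,

$$a^*\text{ is accepted and }W(\nu_P,\nu_{a^*})\le1/\ell+e_n.\tag{5}$$

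**Lemma 6.2.** *Let $a^1,\dots,a^\ell$ be accepted traces, repetitions allowed, and let $\mathcal G$ be the partition defined by their boxes. Let $b_i$ be the mean of $Z$ over the stratum containing $i$. Draw independent uniform indices $j=(j_1,\dots,j_\ell)$, and put $\epsilon_\ell=4/\ell+e_\ell$. With probability at least $1-3/\ell$, the subsample $(X_j,b_j)$ $\epsilon_\ell$-hides all of $\nu_{a^1},\dots,\nu_{a^\ell}$.*

*Proof.* Fix one trace $a$, with box $H$. Change at most $n/\ell^2$ coordinates to obtain $\tilde a\in H$. Let $\lambda_i$ be the empirical distribution of $\tilde a$ over the stratum containing $i$. The side $H_i$ is constant on that stratum, so $\lambda_i$ is supported on $H_i$.

Acceptance gives

$$\frac1n\sum_i|\bar\lambda_i-b_i|=\frac1n\sum_G\Big|\sum_{i\in G}(\tilde a_i-Z_i)\Big|\le\frac2\ell+\frac2{\ell^2}\le\frac3\ell .$$

Since $v$ varies by at most $1/\ell$ within strata, we also have $W(\nu_{X,\lambda},\nu_a)\le1/\ell+2/\ell^2\le2/\ell$.

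Each of the following statements fails with probability at most $\ell^{-2}$.

- The list $\lambda_j=(\lambda_{j_1},\dots,\lambda_{j_\ell})$ is $(1/\ell)$-shattered at $X_j$. This follows from Lemma 3.1(b).
- The subsample mean of $|\bar\lambda_i-b_i|$ is at most $3/\ell+e_\ell$. This follows from Hoeffding's inequality.
- $W(\nu_{X_j,\lambda_j},\nu_{X,\lambda})\le e_\ell$. This follows from (3).

A union bound over the $\ell$ traces completes the proof. ∎

### 6.4 Proof of Theorem 3.1

**Lower bound.** Fix $n$, confusable profiles $\nu^1,\dots,\nu^r$ and weights $q$. For small $\epsilon$, take a common hiding pair $(x,b)$ and apply Lemma 6.1 to each profile. As $\epsilon\to0$, all $r$ mixtures come within $o(1)$ of the same law $Q^n_{x,b}$, and under the $j$th prior $\nu_{P'}\to\nu^j$ in probability. The loss is bounded and uniformly continuous. Every rule $\tilde\beta$ therefore has maximum risk at least

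$$E_{Q_{x,b}^n}\sum_jq_jL(\tilde\beta,\nu^j)-o(1)\ge\min_\beta\sum_jq_jL(\beta,\nu^j)-o(1).$$

**Upper bound.** By the minimax theorem, the largest expected loss of $\hat\beta$ over the accepted traces equals

$$V=\max_q\min_\beta\sum_{a\text{ accepted}}q_aL(\beta,\nu_a).$$

By (5), it suffices to show that $V\le R^*+o(1)$, uniformly over data sets for which some trace is accepted.

Let $\omega$ be a modulus of continuity of $L$ in $\nu$. Fix $\delta>0$ and partition $\mathcal N$ into $r$ sets of diameter at most $\delta$. Merging weights within these sets gives $r$ accepted traces, possibly repeated, whose weighted minimum loss is at least $V-\omega(\delta)$. Once $\ell_n\ge r$, Lemma 6.2 provides a pair of length $\ell_n$ that $\epsilon_{\ell_n}$-hides all their profiles.

Along any sequence of data sets with $n\to\infty$, compactness gives a subsequence on which the $r$ weights and profiles converge. The limiting profiles are confusable. Hence $\limsup V\le R^*+\omega(\delta)$, and we let $\delta\to0$.

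For absolute error, equal weights on two confusable profiles give half their difference in $\theta$. Any two members of a confusable tuple are confusable, so the midpoint of the values of $\theta$ gives the matching upper bound. ∎

### 6.5 Proof of Theorem 3.2

Part (a) follows from (5).

**Part (c).** Fix $\nu\in I(P)$ and $\delta,\epsilon>0$. Let $\phi$ be the indicator that $C$ comes within $\delta$ of $\theta(\nu)$. Under $P_X^N$, the quantity $Q^n_{x,p(x)}\phi$ is a bounded V-statistic in $x$. It converges in probability to $P^n\phi$ as $N\to\infty$.

By Definition 3.2, for arbitrarily large $N$ there is therefore an $x$ such that $(x,p(x))$ $\epsilon$-hides $\nu$ and $Q^n_{x,p(x)}\phi\le P^n\phi+\epsilon$. Apply Lemma 6.1 to this pair. For small $\epsilon$ and large $N$, the value $\theta(\nu_{P'})$ is within $\delta$ of $\theta(\nu)$ with probability at least $1-N^{-2}$. Coverage under each $P'$ then gives

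$$P^n\phi\ge1-\alpha-N^{-2}-n\epsilon-n^2/N-\epsilon .$$

Let $N\to\infty$, then $\epsilon\to0$, then $\delta\to0$, using that $C$ is closed.

**Part (b).** By (a), and by (c) with $\theta$ the identity, each point of $I(P)$ belongs to $\hat C_n$ with probability at least $1-2/n$. Since $I(P)$ is compact, this gives one half of the Hausdorff convergence.

Suppose the other half fails. Then for some $\delta>0$ and infinitely many $n$, with probability bounded away from zero, an accepted $\nu_a$ lies in the compact set $\{\nu:W(\nu,I(P))\ge\delta\}$. Each $\nu$ in this set has an $\epsilon(\nu)>0$ for which the probability in Definition 3.2 tends to zero. Cover the set by finitely many balls with centers $\nu$ and radii $\epsilon(\nu)/2$. For one center $\nu$, some $c>0$ and infinitely many $n$, the ball contains an accepted $\nu_a$ with probability at least $c$.

On that event, apply Lemma 6.2 to $(a,\dots,a)$. Let $p_\ell=E(p\mid\mathcal Q_\ell)$, which is constant on every stratum. On the event in (4), for every partition from Step 3,

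$$\frac1n\sum_i|b_i-p(X_i)|\le\frac1\ell+\frac2n\sum_i|p(X_i)-p_\ell(X_i)|.$$

The right side tends to zero in mean, by martingale convergence. By Markov's inequality, replacing $b_j$ by $p(X_j)$ increases the hiding tolerance by $o_P(1)$.

Thus $(X_j,p(X_j))$ $\epsilon(\nu)$-hides $\nu$ with probability at least $c-o(1)$. The law of $X_j$ is within $\ell_n^2/n\to0$ of $P_X^{\ell_n}$ in total variation. This contradicts the choice of $\epsilon(\nu)$. ∎

### 6.6 Proof of Theorem 3.3

A shattered pattern makes $\delta_{v_0}\otimes\lambda$ and $\delta_{v_0}\otimes\lambda'$ confusable. With Theorem 3.1, this gives one inequality.

For the other, let $\nu,\nu'$ be confusable, put $t=\int F\,d(\nu-\nu')$, and fix $\eta>0$. For a sequence $\epsilon\to0$, take the points $x$ and lists $\lambda,\lambda'$ from Definition 3.1. By Carathéodory's theorem, each distribution can be reduced to at most $k+1$ of its atoms, preserving both its mean and its integral of $F(v(x_i),\cdot)$. This reduction preserves shattering.

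The gaps $\lambda_iF(v(x_i),\cdot)-\lambda_i'F(v(x_i),\cdot)$ are bounded, and their average tends to $t$. A fraction of them bounded away from zero is therefore at least $t-\eta$. On the other hand, at most a fraction $2\sqrt\epsilon$ of the indices have $|\bar\lambda_i-\bar\lambda_i'|>\sqrt\epsilon$. The number of indices with gap at least $t-\eta$ and mismatch at most $\sqrt\epsilon$ thus tends to infinity.

Encode each such index by $v(x_i)$, the atoms and the weights. These codes lie in a compact space. Hence there is a point every neighborhood of which contains an unbounded number of codes along the sequence. This point defines two distributions with equal means and gap at least $t-\eta$. Restricting the lists to the indices in small neighborhoods shows that the resulting pattern is shattered. Let $\eta\to0$. ∎

### 6.7 Proof of Theorem 3.4

**First inequality.** Take an admissible $N>400\delta^{-2}$ in the definition of $D(t)$. Apply Lemma 6.1 to both lists, with $b=\bar\lambda$ and $\epsilon=2/N$. The two mixtures are within $6n^2/N$ in total variation.

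Under either prior, the target is within $2/N$ of $N^{-1}\sum_iF(x_i,u_i)$. This average has variance at most $1/N$, and its two expectations differ by at least $t$. By Chebyshev's inequality, the target is less than $\delta$ from the corresponding expectation with probability at least $0.99$.

An estimator with accuracy $t/2-\delta$ therefore distinguishes the mixtures with each error probability at most $1/3+0.01$. This forces $6n^2/N\ge0.3$, that is, $N\le20n^2$.

**Second inequality.** We need a covering lemma with polynomial dependence on the dimension. Let $\mathcal A\subset\Sigma^n$ be nonempty. For each $i$, let $\mathcal T_i$ be a collection of pairs $(U,U')$ of nonempty subsets of $\Sigma$ with $3\le|U|+|U'|\le m$.

A *configuration* is a set $J$ of indices together with a choice of $(U_i,U_i')\in\mathcal T_i$ for each $i\in J$. A pair of nonempty subsets $\mathcal S,\mathcal S'\subset\mathcal A$ *realizes* it if their restrictions to $J$ contain $\prod_JU_i$ and $\prod_JU_i'$, respectively.

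**Lemma 6.3.** *Suppose $(\mathcal A,\mathcal A)$ realizes no configuration with $|J|>d$, and put $\tau=1+nm|\Sigma|^m$. There is a family of at most $\exp(2md\log^2\tau)$ pairs of boxes $(H,H')$ such that:*

*(a) every $(a,a')\in\mathcal A^2$ belongs to some $H\times H'$;*

*(b) no $(U,U')\in\mathcal T_i$ has $U\subset H_i$ and $U'\subset H_i'$.*

*Proof.* Let $\sigma_i(\mathcal S,\mathcal S')$ count the realized configurations with $J\subset\{i,\dots,n\}$, including the empty one. Set it to zero if either subset is empty. Then $\sigma_1(\mathcal A,\mathcal A)\le\tau^d$.

Given $(a,a')$, scan the indices in order, starting from $\mathcal S=\mathcal S'=\mathcal A$. At index $i$, put $\sigma=\sigma_i(\mathcal S,\mathcal S')$ and $\mathcal S_u=\{s\in\mathcal S:s_i=u\}$. Define

$$H_i=\Big\{u:\sigma_{i+1}(\mathcal S_u,\mathcal S')>\Big(1-\frac1{2m}\Big)\sigma\Big\},$$

and define $H_i'$ in the same way by restricting $\mathcal S'$.

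These sets satisfy (b). Otherwise, take an offending $(U,U')$ and put $\sigma'=\sigma_{i+1}(\mathcal S,\mathcal S')$, so that $3\sigma/4<\sigma'\le\sigma$. Each of the at most $m$ restrictions by an element of $U$ or $U'$ loses fewer than $\sigma/(2m)$ of these $\sigma'$ configurations. More than $\sigma'-\sigma/2$ of them survive every restriction. Each survivor, extended by $(U,U')$ at index $i$, is realized by $(\mathcal S,\mathcal S')$. Hence $\sigma>2\sigma'-\sigma/2>\sigma$, a contradiction.

If $a_i\in H_i$ and $a_i'\in H_i'$, output these two sets and continue. Otherwise, record $(i,a_i,a_i')$, output the two singletons, and restrict $\mathcal S$ and $\mathcal S'$ to those values. Singletons satisfy (b) because $|U|+|U'|\ge3$.

The count never increases during the scan, and it stays at least one. Each record multiplies it by at most $1-1/(2m)$, so there are at most $2md\log\tau$ records. The output is determined by the records, and there are at most $\tau^{2md\log\tau}$ possible lists of records. ∎

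Now assume $M<\infty$ and put $\Lambda=2M$. Round $K$ to a set $\Sigma\subset K$ with error less than $\delta/(16M)$ and with $\log|\Sigma|\le C_k\log(2M/\delta)$. Let $\mathcal A$ be the resulting traces on the sample, and write $F_i=F(X_i,\cdot)$.

Let $\mathcal T_i$ consist of the pairs $(U,U')$, each set of size at most $k+1$, that carry distributions satisfying

$$\lambda F_i-\lambda'F_i-\Lambda|\bar\lambda-\bar\lambda'|\ge t.\tag{6}$$

Two singletons cannot satisfy (6), because $F_i$ is 1-Lipschitz. Also, (6) implies a gap of at least $t$ and a mismatch of at most $2/\Lambda=1/M$. A realized configuration of size $M$ would therefore contradict $M>D(t)$. Lemma 6.3 applies with $d=M$ and $m=2k+2$.

Consider a pair of boxes from that lemma. By (b) and Carathéodory's theorem, (6) fails for all distributions on $H_i$ and $H_i'$. The minimax theorem then gives a vector $y_i\in\mathbb R^k$ with $\|y_i\|_\infty\le\Lambda$ and

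$$F_i(u)-F_i(u')\le t+y_i\cdot(u-u')\qquad(u\in H_i,\ u'\in H_i').\tag{7}$$

We obtain at most $\exp\{C_kM\log^2(2nM/\delta)\}$ sequences $y=(y_1,\dots,y_n)$, all determined by the covariates.

Accept a trace $a$ if $|n^{-1}\sum_iy_i\cdot(Z_i-a_i)|\le\delta/4$ for every such sequence. By Lemma 6.3(a) and (7), the values $n^{-1}\sum_iF_i(a_i)$ of any two accepted traces differ by at most $t+\delta/2$. Report the midpoint of the range of these values.

For the true trace, rounding contributes at most $\delta/8$ to each test. By Hoeffding's inequality and a union bound, the noise also contributes at most $\delta/8$, with probability at least $5/6$, once

$$n\ge C_kM^3\delta^{-2}\log^2(2M/\delta).$$

For such $n$, with probability at least $5/6$, the value of the true trace is within $3\delta/4$ of $EF(X,p(X))$. When both events occur, the error is at most $t/2+\delta$.

The last assertion of the theorem follows by taking $\delta=t/4$ in the two inequalities. ∎
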